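# Classification Tasks That a Layered Network Can Perform but Rarely Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

For networks without hidden units, Wittner and Denker showed that gradient descent on a well formed error function solves every solvable classification task. They doubted that anything similar holds with hidden units. Local minima have since been found in many networks, but these leave open whether a random start succeeds with some fixed probability.

We prove that it does not. Fix a fully connected tanh network with biases, at least three inputs, and at least three units in each hidden layer. Fix an error function from a broad class, and any distribution of initial weights. For every $\delta>0$ there is a solvable finite training set, with repetitions, such that continuous-time gradient descent ever classifies it correctly with probability at most $\delta$.

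We then treat a general class of analytic networks with at least three inputs. If such a network minimizes the error on every solvable task with probability bounded away from zero, its decision boundaries are locally those of a polynomial perceptron. Our training sets depend on the network, the error function and the distribution, and the fraction of examples misclassified may be small.

## The Network and Its Task

A network with $p$ weights and $d$ inputs is a real function $f(w,x)$ on $\mathbb R^p\times\mathbb R^d$. A *training set* $F$ is a finite list of examples $(x,c)$ with $c=\pm1$, repetitions allowed. Its solution set is

$$W(F):=\{w : c\,f(w,x)>0 \text{ for all } (x,c)\in F\}, \tag{1}$$

and $F$ is *solvable* if $W(F)$ is not empty.

By a *layered network* we mean a fully connected network with at least one hidden layer. Every unit has a bias, the hidden units apply a function $\sigma$, the output unit is linear, and all weights are trained. An odd squashing function at the output can be absorbed into the error function.

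Most of our argument needs less. We call a network *tame* if $d\ge3$, $f$ is not independent of $x$, and the following three properties hold.

1. $f$ is real analytic and definable in an o-minimal structure on the real field.

2. The output unit is linear and has a bias. That is, $w=(a,\xi)$ and $f=a\cdot\varphi(\xi,x)$, with one component of $\varphi$ equal to 1.

3. The weights can absorb an affine change of input. For each invertible affine map $A$ there is a weight vector $A^*w$, analytic in $(A,w)$, with $I^*w=w$ and $f(A^*w,x)=f(w,Ax)$.

Layered networks with $d\ge3$ are tame when $\sigma$ is tanh, logistic, erf, softplus, swish or GELU (Wilkie; Speissegger). We call these six the *standard activations*.

O-minimality was applied to networks by Macintyre and Sontag. We use the following facts (van den Dries, chapters 3 and 4). Sets described by first-order formulas in $f$ are definable. A definable subset of $\mathbb R^n$ of measure zero has dimension less than $n$. A non-empty definable set $Z$ satisfies

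$$\dim(\overline Z\setminus Z)<\dim Z. \tag{2}$$

A definable map with countable fibres preserves dimension. Finally, if a definable set of dimension at most $q$ is projected to a box in $\mathbb R^q$, then over some smaller box it is a finite union of graphs of continuous maps.

## A Class of Error Functions

Gradient descent will mean the flow

$$w'(t)=-\nabla E_F(w(t)),\qquad E_F(w):=\sum_{(x,c)\in F}h\big(c\,f(w,x)\big). \tag{3}$$

We call $h$ *admissible* if $h'$ is locally Lipschitz, $\inf h=0<h(0)$, and $h'<0$ wherever $h>0$. Up to an additive constant, this covers the entropy error, the exponential error, the one-sided quadratic of Wittner and Denker, and the delta rule with unobtainable targets. Since $E_F\ge0$, the flow exists for all time.

If $F$ is solvable, scaling up the output weights shows that $\inf E_F=0$. Conversely, $E_F(w)<h(0)$ implies $w\in W(F)$.

The initial weights are drawn from an arbitrary probability distribution $\mu$ on $\mathbb R^p$.

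## Failure of Gradient Descent With Hidden Layers

**Theorem 1** *Consider a layered tanh network with at least three inputs and at least three units in each hidden layer. For every admissible $h$, every $\mu$ and every $\delta>0$, there is a solvable training set $F$ such that gradient descent ever enters $W(F)$ with probability at most $\delta$.*

No bound is placed on the training time. A fixed number of restarts, chosen without regard to $F$, does not help either: apply the theorem to the average of their distributions.

The second theorem says which networks could escape. We say that $f$ is *locally a polynomial perceptron* if there are a degree $k$ and non-empty open sets $U$ of weights and $O$ of inputs with two properties. For each $w\in U$, the zero set of $f(w,\cdot)$ in $O$ is non-empty and equals that of a non-zero polynomial $\pi_w$ of degree at most $k$. Moreover, the non-zero multiples of the $\pi_w$ fill an open set in the space of all such polynomials.

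**Theorem 2** *Let $f$ be tame and not locally a polynomial perceptron. For every admissible $h$, every $\mu$ and every $\delta>0$, there is a solvable $F$ such that, with probability at least $1-\delta$,*

$$E_F(w(t))\ge h(0)\quad\text{for all } t,\qquad\text{although } \inf E_F=0. \tag{4}$$

*This applies to every layered network with a standard activation, at least three inputs, and at least two units in its first hidden layer.*

An exception is needed. The network whose weights are the coefficients of a polynomial of degree at most $k$, with $k\ge1$ and $d\ge 3$, is tame. For convex $h$ its error is convex and tends to its infimum from every start.

Bad local minima are known for many networks with hidden units (Safran and Shamir; Ding, Li and Sun). Closest to theorem 2 is the work of Venturi, Bandeira and Bruna. For one hidden layer, they relate the absence of bad valleys to the network spanning a finite-dimensional function space. These results do not prove that failure is likely.

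Likely failure has been proved for particular ReLU networks with particular initializations (Holzmüller and Steinwart; Boursier and Flammarion). Hardness results let the dimension grow and limit the training time (Blum and Rivest; Shamir).

On the positive side, Du et al. choose the width after the training set, whereas we choose in the other order. Malach et al. and Chen, Liang and Wang compare gradient descent with fixed features when the goal is a small error rate. Our goal, like that of Wittner and Denker, is to classify every training example.

The mechanism of failure is not saturation. We construct a training set whose solution set falls into many pieces. Once the error is small, gradient descent cannot leave the piece it has reached. A further example, too lightly weighted to affect that choice, then makes it the wrong piece.

## Pinning Down the Decision Boundary

Let $f$ be tame. We first show that finitely many examples can control a patch of the decision boundary, no matter where in weight space $w$ lies.

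Call a zero $x$ of $f(w,\cdot)$ *regular* if $\nabla_xf\ne0$. Regular zeros exist, since the bias is adjustable. Let $q$ be the largest dimension, over all $w$, of the span of the vectors $\nabla_wf(w,x)$ at regular zeros. Take a $w_0$ and $q$ zeros that attain it.

Write $x=(s,z)$ with $z\in\mathbb R$, choosing the $z$-axis so that $\partial_zf\ne0$ at these $q$ zeros. We call $z$ the *height*, and we call a zero with $\partial_zf\neq0$ *simple*. Simple zeros persist when $w$ is perturbed.

Near one of the $q$ zeros the boundary is a graph $z=g(w,s)$, for $w$ near $w_0$, $s$ in a ball $S$, and $z$ in an interval $J$. Let $r$ be the largest dimension, over these $w$, of the span of $\{\nabla_wg(w,s):s\in S\}$. Move $w_0$ slightly so that $r$ is attained.

Choose $r$ zeros on the graph with independent weight gradients, and complete them to $q$ simple zeros with independent weight gradients. Denote these zeros by $(b_i,g_i(w))$. The map $w\mapsto y:=(g_1,\dots,g_q)$ is a submersion near $w_0$. By the maximality of $r$,

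$$g(w,s)=\gamma(y,s), \tag{5}$$

where $\gamma$ is analytic and depends on $y$ only through $y_1,\dots,y_r$.

Let $w(y)$ be an analytic right inverse of the submersion on a small box $Y=\prod Y_i$. We call the segment $\{b_i\}\times\overline{Y_i}$ the $i$-th *probe*. The function $f(w(y),\cdot)$ is strictly monotone along each probe and along each $\{s\}\times J$, in a direction that does not depend on $y$. It vanishes there at the heights $y_i$ and $\gamma(y,s)$.

**Proposition 1** *The sets $Y$, $S$ and $J$ can be shrunk so that $\gamma(Y\times S)$ lies in a compact part of $J$ and the following holds. If any weight vector $w$ has simple zeros at $(b_1,y_1),\dots,(b_q,y_q)$ with $y\in Y$, then each of its zeros in $S\times J$ satisfies $z=\gamma(y,s)$.*

To see this, let $\mathcal Y\subset\mathbb R^{q+d}$ be the definable set of all $(y,s,z)$ such that some $w$ has simple zeros at every $(b_i,y_i)$ and at $(s,z)$. By the implicit function theorem, $\mathcal Y$ is covered by countably many analytic maps of $(w,s)$. By the maximality of $q$, each has rank at most $q+d-1$. Sard's theorem shows that $\mathcal Y$ has measure zero, so $\dim\mathcal Y\le q+d-1$.

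The graph $\mathcal G$ of $\gamma$ is a definable subset of $\mathcal Y$ of dimension exactly $q+d-1$. By (2), some point of $\mathcal G$ is outside the closure of $\mathcal Y\setminus\mathcal G$. Shrinking about that point proves the claim for simple zeros in $S\times J$.

Now let $x\in S\times J$ be any zero. Since $\partial_zf(w,\cdot)$ is analytic and not identically zero, it is non-zero at points arbitrarily near $x$. A small change of the bias makes such a point a simple zero, and moves $y$ only slightly. The claim for $x$ follows in the limit. Q.E.D.

The proposition survives further shrinking of $Y$ and $S$, so we may take $\gamma$ to be uniformly continuous.

We can now translate inequalities into examples. To *impose* $\alpha<\gamma(y,s)<\beta$, where $\alpha,\beta\in J$, we include the inputs $(s,\alpha)$ and $(s,\beta)$. We label them as $w(y)$ labels them when the inequality holds. For a one-sided inequality we put the other bound beyond all values of $\gamma$. We impose $y\in Y$ in the same way, using the ends of the probes.

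Suppose $w$ classifies such examples correctly and has simple zeros on the probes at heights $y$. It has a zero between the two inputs of each pair. By proposition 1, $y$ therefore satisfies the imposed inequalities.

## Folds and Forks

When only $\gamma$ is involved we regard $y$ as a point of $\mathbb R^r$, and in $w(y)$ we hold the other coordinates fixed. Let

$$N(y,s):=\nabla_y\gamma(y,s),\qquad H(y,s):=\nabla_y^2\gamma(y,s). \tag{6}$$

The vectors $N(y,s)$ span $\mathbb R^r$ as $s$ ranges over the original ball. By analyticity they do so over any smaller one.

Suppose $N(y_0,s_1),\dots,N(y_0,s_{r-1})$ are independent. Holding the heights above $s_1,\dots,s_{r-1}$ constant defines a curve through $y_0$, with tangent $u$. We say there is a *fold* if for some $s_0\in S$

$$N(y_0,s_0)\cdot u=0,\qquad \partial_s(N\cdot u)(y_0,s_0)\neq0, \tag{7}$$

and the second derivative of $\gamma(\cdot,s_0)$ along the curve is non-zero at $y_0$. Thus the boundary turns back above $s_0$ as we move along the curve. Related degeneracies are studied in nonlinear Chebyshev approximation (Braess).

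Assume there is a fold, and let $K$ be any positive integer. Reversing the $z$-axis if necessary, we take the second derivative to be positive. Choose $s_*$ with $N(y_0,s_*)\cdot u\ne0$. After shrinking $Y$,

$$\zeta:=\big(\gamma(y,s_1),\dots,\gamma(y,s_{r-1})\big),\qquad \tau:=\gamma(y,s_*) \tag{8}$$

are coordinates for $y$. Write $y_0=(\zeta_0,\tau_0)$.

For $s$ near $s_0$, the function $\tau\mapsto\gamma((\zeta_0,\tau),s)$ is strictly convex on a fixed interval about $\tau_0$. By (7), every $\tau$ near $\tau_0$ is its minimum point for some such $s$. Pick values

$$\tau_1<\tau_1'<\tau_2<\dots<\tau_{K-1}'<\tau_K$$

near $\tau_0$, and pick $s_j'$ with minimum point $\tau_j'$. Then there are heights $z_j$ and a small $\eta>0$ such that, whenever $|\zeta-\zeta_0|_\infty\le\eta$, the points $(\zeta,\tau_i)$ lie in $Y$ and

$$\gamma(y,s_j')<z_j\ \text{ if } |\tau-\tau_j'|\le\eta,\qquad \gamma(y,s_j')>z_j\ \text{ if }\tau\in\{\tau_1,\dots,\tau_K\}. \tag{9}$$

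Let $D$ be the training set that imposes

$$y\in Y,\qquad |\zeta-\zeta_0|_\infty<\eta,\qquad \gamma(y,s_j')>z_j\ \text{ for all } j. \tag{10}$$

We call the inputs $x_j:=(s_*,\tau_j')$ the *forks*. For $|\zeta-\zeta_0|_\infty<\eta$, each $w(\zeta,\tau_i)$ lies in $W(D)$. Its output at $x_j$ has one sign for $i\le j$ and the other sign for $i>j$.

**Proposition 2** *No $w\in W(D)$ has zero output at a fork.*

Suppose that $f(w,x_j)=0$. The function $f(w,\cdot)$ is analytic and not constant. On any small ball about $x_j$ it therefore takes a non-degenerate interval of values containing zero. Its restrictions to the probes have only countably many critical values.

So an arbitrarily small change of bias keeps $w$ in $W(D)$, gives it a zero in the ball, and makes all its zeros on the probes simple. Choose one zero on each probe, and let $y$ be their heights. Then $y$ satisfies (10). If the ball is small enough, proposition 1 also gives $|\tau-\tau_j'|<\eta$. This contradicts (9). Q.E.D.

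## Networks Without Folds

**Proposition 3** *If there is no fold in $Y\times S$, then $f$ is locally a polynomial perceptron.*

We show that the level sets of the functions $\gamma(\cdot,s)$ are hyperplanes in suitable coordinates. The idea that enough totally geodesic surfaces force such flatness is classical, and is often called Cartan's axiom of planes. We use the following theorem of Weyl (see Eisenhart). Suppose a torsion-free connection in dimension at least three has curvature

$$R(u,v)v'=P(v,v')u-P(u,v')v-\big(P(u,v)-P(v,u)\big)v' \tag{11}$$

for some field of bilinear forms $P$. Then there are local coordinates in which its geodesics are straight lines, up to parametrization.

*Choice of points.* A vertical shear of the inputs adds an affine function of $s$ to $g$. By property 3, every affine function of $s$ therefore has the form $N(y,s)\cdot u$. Hence $N\neq0$, and $N$ and its first $s$-derivatives span at least $d\ge3$ dimensions at each $s$. In particular $r\ge3$.

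Fix $y_0$ and choose $s_1,\dots,s_{r-1}$ subject to two conditions. The $N(s_i)$ are independent. For all $i\ne j$, the vectors $N(s_l)$ with $l\ne j$, together with the $s$-derivatives of $N$ at $s_i$, span $\mathbb R^r$. Each condition can be met and fails only on a proper analytic subset, so all can be met together.

Let $u_0\neq0$ be orthogonal to all the $N(s_i)$. Let $u_0$ and $v_0$ span the plane orthogonal to the first $r-2$ of them. For $(y,u,v)$ near $(y_0,u_0,v_0)$, the implicit function theorem provides:

(a) $r-1$ points $s$, analytic in $(y,u)$, at which the $N$ are independent and orthogonal to $u$;

(b) $r-2$ points $s$ at which the $N$ are independent and orthogonal to $u$ and $v$, and at which $s\mapsto(N\cdot u,N\cdot v)$ is a submersion.

*A connection.* After a linear change of the $y$-coordinates, we may take $u=(1,\beta)$ and $v=(0,\nu)$. Parametrize the curve defined by the points (a) by its first coordinate. Its acceleration is $(0,\Phi(y,\beta))$, with $\Phi$ analytic. The absence of folds means that

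$$H[u,u]+N\cdot(0,\Phi(y,\beta))=0\quad\text{whenever } N\cdot u=0,\ \ \partial_s(N\cdot u)\ne0. \tag{12}$$

At the points (b), equation (12) holds for $u+\lambda v$ for all small $\lambda$. Differentiating three times in $\lambda$ shows that $(0,\partial_\beta^3\Phi[\nu,\nu,\nu])$ lies in the span of $u$ and $v$. So $\partial_\beta^3\Phi[\nu,\nu,\nu]$ is parallel to $\nu$. This is a polynomial condition on $\nu$, so it holds for every $\nu$.

Differentiating in $\beta$, we find that $\partial_\beta^4\Phi[\nu,\nu,\nu,\nu']$ is parallel to $\nu$ for every $\nu'$. In particular $\partial_\beta^4\Phi[\nu,\nu,\nu,\nu]=\kappa(\nu)\nu$ for a cubic form $\kappa$. Differentiating this identity in the direction $\nu'$ shows that $\kappa(\nu)\nu'$ is parallel to $\nu$. Since $r-1\ge2$, we get $\kappa=0$.

Thus $\Phi=\Phi_2(\beta)+Q(\beta)\beta$, where $\Phi_2$ has degree at most two and $Q$ is a quadratic form. Let $\Gamma_y$ be the homogeneous quadratic map with $\Gamma_y(1,\beta)=(-Q(\beta),\Phi_2(\beta))$. It differs from $(0,\Phi)$ by a multiple of $u$. So

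$$H[u,u]+N\cdot\Gamma_y(u)=0 \tag{13}$$

on an open part of the connected analytic manifold $\{(y,s,u):N\cdot u=0\}$, with $y$ in a ball about $y_0$. Hence (13) holds on all of it. This says that every level set of every $\gamma(\cdot,s)$ is totally geodesic for the torsion-free connection with geodesic equation $y''=\Gamma_y(y')$.

*Flatness.* The vector $R(u,v)u$ is tangent to every level set to which $u$ and $v$ are tangent. By (b), it lies in the span of $u$ and $v$ for an open set of pairs, and hence for all pairs.

The map $v\mapsto R(u,v)u$ therefore acts on $\mathbb R^r/u$ as a scalar $B(u)$. Taking its trace shows that $B$ is a quadratic form. It follows that

$$R(u,v)u=\alpha(u,v)u+B(u)v,$$

where $\alpha$ is bilinear and $\alpha(u,u)=-B(u)$.

Put $P(u,v):=(\alpha(u,v)+2\alpha(v,u))/3$. The two sides of (11) then agree when $v'=u$. Their difference is consequently alternating in all three arguments. Both sides satisfy the first Bianchi identity, so the difference is zero.

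By Weyl's theorem we may choose new coordinates $y$ in which the level sets are pieces of hyperplanes. Near a point $x_0$ of the boundary belonging to $y_0$, there is then a smooth non-zero $\psi(x)\in\mathbb R^{r+1}$ with

$$z=\gamma(y,s)\iff\psi(s,z)\cdot(1,y)=0. \tag{14}$$

The values of $\psi$ on any open set span $\mathbb R^{r+1}$. Indeed, since the $N$ span $\mathbb R^r$, a vector orthogonal to these values is proportional to $(1,y)$ for every $y$ whose boundary meets the set.

*Polynomials.* By property 3, an affine map $A$ near the identity induces a map of $y$ that carries the hyperplane of $Ax$ into that of $x$. By (a), every line in an open cone of directions is an intersection of such hyperplanes, and so is carried into a line. The condition that the second derivative along $u$ be parallel to the first is polynomial in $u$. So all lines are carried into lines, and the map is projective.

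Thus $\psi(Ax)$ is proportional to $T_A\psi(x)$, for a matrix $T_A$ of determinant one depending smoothly on $A$. Differentiating, for each affine vector field $X$ we obtain

$$X\psi=M_X\psi+\lambda_X(x)\psi,\qquad \operatorname{tr}M_X=0. \tag{15}$$

The matrix $M_X$ is unique, since a matrix having every $\psi(x)$ as an eigenvector is scalar. Hence $M_{[X,X']}=[M_{X'},M_X]$.

The matrices $M_i$ of the translations $\partial_i$ therefore commute. If $M_0$ belongs to $\sum x_i\partial_i$, then $[M_0,M_i]=M_i$, so they are also nilpotent. By (15), $\psi(x)$ is proportional to

$$\exp\Big(\sum_i(x-x_0)_iM_i\Big)\psi(x_0),$$

which is a vector of polynomials.

Replace $\psi$ by this vector with common factors removed. Then each $\lambda_X$ is a polynomial, and comparing degrees shows it is constant. The components of $\psi$ thus form a basis of a space of polynomials invariant under all $\partial_i$ and $x_i\partial_j$. Such a space consists of all polynomials of degree at most some $k$. The proposition now follows from (14). Q.E.D.

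**Proposition 4** *A layered network with a standard activation, at least three inputs, and at least two units in its first hidden layer is not locally a polynomial perceptron.*

Suppose it is, with degree $k$. The vector fields $(\partial_if)\partial_j-(\partial_jf)\partial_i$ are tangent to the level sets of $f(w,\cdot)$. Apply all their compositions, including the empty one, to the monomials of degree at most $k$. This gives a matrix, with one column per monomial, whose entries are analytic in $(w,x)$.

At a point where $\nabla_xf\ne0$, the columns are dependent exactly when a non-zero polynomial of degree at most $k$ vanishes on the level set near $x$. Because the bias is adjustable, this happens on an open set of $(w,x)$. By analyticity of the minors, the columns are dependent everywhere.

Choose $w$ so that $f$ is a non-constant analytic function of $\sigma(x_1)+\sigma(x_2)$. Each standard activation approaches a limit at $-\infty$ faster than any power. So some regular level set contains the cylinder over a non-constant analytic branch $x_2(x_1)$ that approaches a limit $\ell$ faster than any power.

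A non-zero polynomial $\pi(x_1,x_2)$ would then vanish on this branch. After dividing out powers of $x_2-\ell$, we find that the non-zero polynomial $\pi(x_1,\ell)$ tends to zero as $x_1\to-\infty$. This is impossible. Q.E.D.

## Failure to Minimize the Error

We now prove theorem 2. Its last sentence is proposition 4. For the rest, proposition 3 supplies a fold, so we have the set $D$ and its forks for any $K$. The argument resembles the locking sequences of Blum and Blum.

A *loading* is a function

$$E=E_D+\sum_l\varepsilon_l\,h\big(c_lf(w,x^l)\big), \tag{16}$$

with finitely many positive rational $\varepsilon_l$ and with inputs $x^l$ on the probes or in $S\times J$. A positive integer multiple of $E$ is $E_F$ for a training set $F$, and this multiplication only rescales time. We say that $E$ *admits* an interval $I\subset\{1,\dots,K\}$ if there is a non-empty open set $Z$ with $w(\zeta,\tau_i)\in W(F)$ for all $\zeta\in Z$ and $i\in I$.

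A path of gradient descent on $E$ *locks* if $E<h(0)$ at some time. From then on it stays in $W(D)$. By proposition 2, its signs at the forks never change again.

A path is *lost* if it locks with the wrong sign at a fork that belongs to $F$. Let $L(E)$ be the set of initial weights whose paths are lost. Let $G(E)$ be the set whose paths lock and are not lost.

Locking with given signs is a strict condition at a finite time, so both sets are open. For the same reason, a path that locks for $E$ also locks, with the same signs, after further terms are added with small enough coefficients. By Fatou's lemma, a strict lower bound on $\mu(L)$ survives any sufficiently light addition.

**Proposition 5** *Suppose that $E$ admits an interval $I$ of even length, that $\mu(L(E))>\lambda$, and that $\mu(G(E))>\delta$. Adding one suitable example, with any small enough coefficient, gives a loading $E'$ that admits half of $I$ and has $\mu(L(E'))>\lambda+\delta/2$.*

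Take the fork that divides $I$ in half, and divide $G(E)$ according to the locked sign at that fork. One part has measure greater than $\delta/2$. Add the fork with the label opposite to that part's sign. Each initial weight in that part, and each one in $L(E)$, is lost once the coefficient is small enough. Fatou's lemma gives the bound. Q.E.D.

Let $n=\lceil2/\delta\rceil+1$ and $K=2^n$. Start with $E=E_D$ and $\lambda=-\delta/2$. If proposition 5 could be applied $n$ times, we would have $\mu(L)>1$. So at some stage we reach a loading with $\mu(G(E))\le\delta$ that admits a non-empty interval.

Its training set $F$ is solvable. A path that reaches $E_F<h(0)$ has locked with every example correct, so it started in $G(E)$. This proves theorem 2. Q.E.D.

## Recovering Tanh Weights From the Boundary

Theorem 2 does not prevent a path from passing through $W(F)$ while its error is still large. To exclude this, we need the boundary to determine the weights locally, up to the scale of the output. Fefferman recovered generic tanh weights from the whole function. We have only its zero set.

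**Proposition 6** *For the networks of theorem 1, $r=q=p-1$.*

We use a theorem of Ax. Let $n_1,\dots,n_m$ be analytic functions on a connected manifold, linearly independent over $\mathbb Q$ modulo constants. Then the field generated over the constants by the $n_k$ and $e^{n_k}$ has transcendence degree at least $m$ plus the rank of their Jacobian.

Scaling $a$ moves no zero, so $q\le p-1$. It suffices to find one $w$ near $w_0$ for which this is the only direction $u$ with $u\cdot\nabla_wf=0$ on the patch $z=g(w,s)$. Let $n_k$ be the net input of hidden unit $k$, for $k=1,\dots,m$, and let $o_k=\tanh n_k$.

*Rational independence.* We claim that for some such $w$, with no weight zero, the $n_k$ are independent over $\mathbb Q$ modulo constants on the patch. Otherwise, by Baire's theorem, a single non-trivial rational combination $\Lambda$ of them is constant on the patch for an open set of $w$.

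The function $\Lambda$ does not depend on $a$. Varying the bias sweeps the patch through an open set of inputs. So, for an open set of $(a,\xi,x)$, the vector $\nabla_x\Lambda$ is parallel to $\sum a_j\nabla_xo_j$, summed over the last hidden layer. For generic $(\xi,x)$ these $\nabla_xo_j$ span at least two dimensions, as two disjoint chains of units show. Varying $a$ gives $\nabla_x\Lambda=0$ on an open set, and hence identically.

Take a highest unit occurring in $\Lambda$, and differentiate with respect to one of its incoming weights. The signal on that connection is then independent of $x$ for all $\xi$, which is false. This proves the claim.

*Algebraic independence.* Add to the $2n_k$ multiples of the $d-1$ coordinates of $s$, avoiding countably many multipliers so that independence is preserved. Apply Ax's theorem and then discard the $d-1$ added exponentials. We find that the $m+d$ functions $x,o$ have transcendence degree at least $m+d-1$ on the patch.

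They satisfy the irreducible relation $f=a_0+\sum a_jo_j=0$. Every polynomial relation among them is therefore a multiple of $f$.

*The derivative.* Back-propagation gives

$$u\cdot\nabla_wf=\sum_k(1-o_k^2)\,e_k\,\ell_k+\ell_{\rm out}. \tag{17}$$

Here $\ell_k$ is the affine function of the preceding layer whose coefficients are the entries of $u$ belonging to unit $k$, and $\ell_{\rm out}$ is defined likewise. In the last hidden layer $e_j=a_j$. Below it, $e_k=\sum_jw_{jk}(1-o_j^2)e_j$, summed over the next layer.

A non-zero diagonal quadratic form in the last-layer outputs is not divisible by $\sum a_jo_j$. Indeed, a cofactor $\sum\beta_jo_j$ would satisfy $a_i\beta_j+a_j\beta_i=0$ for $i\ne j$. With three or more units this forces $\beta=0$.

It follows that $e_k\ne0$ modulo $f$ in the next layer down. The same holds in all lower layers, by inspecting the coefficient of $o_j^2$.

Now suppose that (17) vanishes modulo $f$, and take a lowest unit with $\ell_k\ne0$. If it is below the last hidden layer, the coefficient of $o_k^2$ is $-e_k\ell_k\neq0$, a contradiction. If it is in the last hidden layer, the quadratic part of (17) contradicts the remark on diagonal forms. So every $\ell_k$ vanishes, and $\ell_{\rm out}$ is a multiple of $f$. Q.E.D.

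## Failure to Enter the Solution Set

We now prove theorem 1. By conditioning on a large ball, at a cost of $\delta$ in probability, we may assume that $\mu$ has compact support.

*Compactness.* Consider the pairs $(w,y)$ such that $|a|=1$ and every $(b_i,y_i)$ is a simple zero. They form a definable set with countable fibres over $w$, so its dimension is at most $p-1=q$. Over a smaller box it is a finite union of continuous graphs $w_\alpha(y)$.

Shrink $Y$ so that these graphs are defined on $\overline Y$ and $\partial_zf(w_\alpha(y),\cdot)\ne0$ along the probes. By propositions 3 and 4 there is still a fold. Construct $D$ with $K=2^n$ as before.

Every $w\in W(D)$ with $|a|=1$ is one of the $w_\alpha(y)$, because small changes of bias, followed by rescaling, exhibit it as a limit of such points. It has exactly one zero on each probe, and that zero is simple. So $y$ and $\zeta$ are locally analytic functions of $w$.

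Let $D'$ impose stricter versions of (10): a box whose closure lies in $Y$, tolerance $\eta/2$, and heights slightly above the $z_j$. Choose these so that all the $(\zeta,\tau_i)$ with $|\zeta-\zeta_0|_\infty<\eta/2$ still qualify.

Let $C$ be the closure of $\{w\in W(D\cup D'):|a|=1\}$. It is compact. By proposition 1 and monotonicity along the probes, no member of $C$ has zero output at an input of $D$. Thus $C\subset W(D)$.

*The cost of a visit.* Let

$$\Omega:=\{(\lambda a,\xi):(a,\xi)\in C,\ \lambda\ge0,\ E_D(\lambda a,\xi)\ge h(0)/2\}. \tag{18}$$

This set is compact, since $E_D\to0$ uniformly as $\lambda\to\infty$. At each of its points, the derivative of $E_D$ in the direction $(a,0)$ is negative. This observation is the heart of Wittner and Denker's proof, applied here to the top layer.

So there is an $\varepsilon_0\le1/2$ such that, for all loadings with $\sum\varepsilon_l<\varepsilon_0$, the length of $\nabla E$ has a common positive lower bound on a fixed neighborhood of $\Omega$. A path that meets $\Omega$ must leave that neighborhood. In doing so it loses at least some fixed amount $\Delta>0$ of error.

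Call a loading *light* if it includes the examples of $D'$ and $\sum\varepsilon_l<\varepsilon_0$. On $W(F)$, its added terms total less than $h(0)/2$. Hence a path that enters $W(F)$ either starts in $G(E)$, or is in $\Omega$ at that moment and afterwards loses at least $\Delta$.

**Proposition 7** *Suppose some light loading admits $I$ and has $\mu(L)>\lambda$. Then there is one with the same properties for which the probability of entering $W(F)$ from outside $G(E)$ is less than $\delta$.*

Let $E_\infty$ be the limit of the error along a path, regarded as a function of the initial weights. Among the loadings with the stated properties, choose $E$ so that $\int E_\infty\,d\mu$ is within $\Delta\delta/8$ of its infimum. Let $Z$ be an open set witnessing that $E$ admits $I$. Choose $T$ with

$$\int\big(E(w(T))-E_\infty\big)\,d\mu<\Delta\delta/8. \tag{19}$$

For $\zeta\in Z$, let $\Xi(\zeta)$ be the compact set of hidden weights $\xi$ of those members of $C$ whose heights are $\zeta$. Consider one path. The set of $\zeta$ for which $\xi(t)$ ever meets $\Xi(\zeta)$ is covered by countably many $C^1$ images of pairs $(t,a)$ with $|a|=1$.

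These pairs have dimension $p-\dim\xi$, whereas $\zeta$ has dimension $p-2$. Since $\dim\xi>2$, the set has measure zero. By Fubini's theorem there is a $\zeta_1\in Z$ such that almost every path avoids $\Xi(\zeta_1)$.

Choose $\rho>0$ so that, with probability at least $1-\delta/4$, the hidden weights stay more than $2\rho$ from $\Xi(\zeta_1)$ up to time $T$. Now impose $|\zeta-\zeta_1|_\infty<\eta'$. By compactness of $C$, we can take $\eta'$ so small that every solution of the enlarged training set has hidden weights within $\rho$ of $\Xi(\zeta_1)$.

Give the new examples a small coefficient, and let $E'$ be the resulting loading and $\tilde w$ its paths. If the coefficient is small enough, $E'$ is light, admits $I$, and has $\mu(L(E'))>\lambda$. We may also arrange that, on the support of $\mu$,

$$|\tilde w(t)-w(t)|<\rho\ \text{ for } t\le T,\qquad E'(\tilde w(T))\le E(w(T))+\Delta\delta/8. \tag{20}$$

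The new paths then enter the solution set by time $T$ with probability at most $\delta/4$. Let $\theta$ be the probability of entering it after time $T$ from outside $G(E')$. Each such path loses at least $\Delta$ after time $T$. So (19) and (20) give

$$\int E'_\infty\,d\mu\le\int E_\infty\,d\mu+\Delta\delta/4-\Delta\theta. \tag{21}$$

By the choice of $E$, this forces $\theta\le3\delta/8$. The two probabilities total less than $\delta$. Q.E.D.

To finish, start with $D$ and lightly weighted $D'$, with $I=\{1,\dots,K\}$ and $\lambda=-\delta/2$. Apply proposition 7. If the resulting loading has $\mu(G)>\delta$, apply proposition 5, keeping the loading light, and repeat.

As before, proposition 5 cannot be applied $n$ times. So we reach a solvable $F$ for which $\mu(G)\le\delta$ and the conclusion of proposition 7 holds. The probability of ever entering $W(F)$ is then less than $2\delta$, or $3\delta$ for the original $\mu$. Since $\delta$ was arbitrary, theorem 1 follows. Q.E.D.

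## Limits of the Result

Our training sets use the full capacity of the given network, so a larger network may learn them easily. We have not bounded the number of repetitions, and a lost path may misclassify only a small fraction of the examples. The proofs do not cover two-dimensional inputs, non-analytic units such as ReLU, or stochastic descent.

Within these limits, the worst-case probability that gradient descent solves a solvable task is one for a perceptron with a well formed error function, and zero for the tanh networks of theorem 1. No admissible error function and no distribution of initial weights changes the second number.
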